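\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A One-Step Convergence Proof for\\ Overlapping Local Decentralized SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Decentralized training can lose much of its time waiting for messages. Overlapping Local Decentralized SGD (OLDSGD), introduced by Zhou and Pu, hides this wait behind local steps. Its convergence proof for smooth non-convex objectives rests on two multi-step recursions for the consensus error and on an external lemma that solves them. We give a self-contained proof with the same form as the textbook proof for SGD: one potential function, one inequality between consecutive iterations, and one telescoping sum. The potential weights the consensus error by the number of steps left in the current round. The proof recovers the theorem of Zhou and Pu with its stated constants and its whole range of step sizes. It also improves the higher-order noise term by a factor of the spectral gap.
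\end{abstract}

\section{Introduction}
\label{sec:intro}
In decentralized optimization, $n$ agents train a common model by exchanging messages along the edges of a network, with no central server \cite{nedic2009,lian2017}. The problem is
\begin{equation}
\label{eq:DO}
    \min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where $f_i(x)=\E_{\xi\sim\mathcal D_i}F(x,\xi)$ and only agent $i$ can sample from $\mathcal D_i$.

Messages are often slower than gradient computations. Zhou and Pu \cite{zhou2026} therefore proposed Overlapping Local Decentralized SGD (OLDSGD), in which every agent takes $\tau$ local steps while its last message is in transit. Their main theorem gives the rate $\mathcal O(1/\sqrt{nT}+n/T)$ after $T$ iterations on smooth non-convex objectives.

The difficulty in the analysis is the consensus error, that is, the spread of the local models around their average. It need not contract during local steps, and the mixing step acts on models that are $\tau$ iterations old. For these reasons the original proof follows it over windows of up to $2\tau$ iterations. We show that it is enough to compare consecutive iterations. One auxiliary sequence removes the staleness from the update. A weight that counts down to the next communication then supplies the decrease that the local steps lack.

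\subsection{Related work}
To our knowledge, the proof in \cite{zhou2026} is the only previous proof of the theorem. We first describe it together with the analyses of related methods, and then the work from which our tools come.

\subsubsection{Multi-step analyses}
Zhou and Pu \cite[Appendix C]{zhou2026} follow the approach of Koloskova et al.\ \cite{koloskova2020} to Local Decentralized SGD (Local DSGD). After a descent lemma, they prove two recursions for the consensus error, one across a communication and one within a round. Each involves all the errors in a window of past iterations. The pair is then solved by citing Lemma 14 of \cite{koloskova2020}.

The other established route expands each iterate over the whole history of gradients and estimates the resulting double sums of matrix products \cite{lian2017,wang2021,li2019}; see also the rolling sum lemma of \cite{liang2025}. The closest result of this kind is due to Li et al.\ \cite{li2019}. It treats local steps with mixing of current models, under uniformly bounded noise and heterogeneity. For decentralized SGD without local steps, Takezawa et al.\ \cite{takezawa2026} obtain a finer noise term involving the whole spectrum of the mixing matrix, which we do not pursue.

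\subsubsection{Potential functions}
Adding a multiple of the consensus error to the objective is standard when every iteration communicates; see, e.g., \cite{zhao2022}. With local steps, such a potential has been used once per round, together with a separate bound on the drift inside the round \cite{liu2024}. Weights proportional to the time left until the next update are a known device in sampled-data control \cite{naghshtabrizi2008,fridman2010}, and linearly varying weights also appear in asynchronous optimization \cite{peng2016}. Auxiliary sequences are familiar from perturbed iterate analysis \cite{mania2017,stich2019}. Our descent lemma is the usual one \cite{ghadimi2013,lian2017,li2019}, and we reprove it. The part specific to this paper is the potential \eqref{eq:potential} and its one-step estimate, Lemma \ref{le:countdown}.

\subsection{Main contributions}
\begin{itemize}
    \item \textbf{One-Step Proof}: We derive the main theorem of \cite{zhou2026} from a single inequality between iterations $t$ and $t+1$. There is no recursion to solve, no geometric series or double sum, and no estimate of noise accumulated over several steps. The only tools are the quadratic upper bound for smooth functions and elementary inequalities for norms.
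    \item \textbf{Full Strength}: We use the same hypotheses as the original proof and recover its constants. The same computation improves the higher-order noise term from $\tau\sigma^2/p^2$ to $\tau\sigma^2/p$, where $\sigma^2$ is the noise level and $p$ is the spectral gap.
\end{itemize}

\section{Algorithm reformulation}
\label{sec:alg}
Let $x_i^t$ be the model of agent $i$ at iteration $t$, and let $g_i^t=\nabla F(x_i^t,\xi_i^t)$ be its stochastic gradient. Collect these vectors as the rows of $X_t,G_t\in\R^{n\times d}$. Given a step size $\alpha>0$, an integer $\tau\ge1$ and a doubly stochastic matrix $W$, OLDSGD \cite{zhou2026} sets
\begin{equation}
\label{eq:OLDSGD}
    X_t=\begin{cases}
        X_{t-1}-\alpha G_{t-1}, & \text{if } \tau\nmid t,\\
        WX_{t-\tau}-\alpha\sum_{k=t-\tau}^{t-1}G_k, & \text{if } \tau\mid t.
    \end{cases}
\end{equation}

For $t\ge 0$, let $r=\tau\lfloor t/\tau\rfloor$ be the start of the current round, so that $X_t=X_r-\alpha\sum_{k=r}^{t-1}G_k$. Define
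\begin{equation*}
    Z_t\triangleq WX_r-\alpha\sum_{k=r}^{t-1}G_k
    \qquad\text{and}\qquad
    s_t\triangleq r+\tau-t\in\{1,\dots,\tau\}.
\end{equation*}
Thus $Z_t$ is $X_t$ with the messages in transit already applied, and $s_t$ is the number of steps left in the round. In these variables, \eqref{eq:OLDSGD} refers only to the current iteration:
\begin{equation}
\label{eq:onestep}
    (X_{t+1},\,Z_{t+1},\,s_{t+1})=\begin{cases}
        (X_t-\alpha G_t,\ Z_t-\alpha G_t,\ s_t-1), & \text{if } s_t>1,\\
        (Z_t-\alpha G_t,\ W(Z_t-\alpha G_t),\ \tau), & \text{if } s_t=1.
    \end{cases}
\end{equation}
Since $\1^\top W=\1^\top$, the rows of $X_t$ and the rows of $Z_t$ have the same average $\bar x^t$. Both cases of \eqref{eq:onestep} therefore give the identity observed in \cite{zhou2026},
\begin{equation}
\label{eq:ave}
    \bar x^{t+1}=\bar x^t-\alpha\bar g^t,
    \qquad \bar g^t\triangleq\frac1n\sum_{i=1}^n g_i^t.
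\end{equation}

\section{Convergence Analysis}
\label{sec:conv}
\subsection{Assumptions}
\label{sec:assu}
We work under the five assumptions of \cite{zhou2026}. As usual, the samples $\xi_i^t\sim\mathcal D_i$ are independent and $\E_{\xi\sim\mathcal D_i}\nabla F(x,\xi)=\nabla f_i(x)$.

\begin{assumption}\label{as:W}
$W$ is a doubly stochastic matrix supported on a connected undirected graph.
\end{assumption}

\begin{assumption}\label{as:smooth}
Every gradient $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:var}
There are $\sigma,M\ge0$ such that, for all $x_1,\dots,x_n\in\R^d$,
\begin{equation*}
    \frac1n\sum_{i=1}^n\E\|\nabla F(x_i,\xi_i)-\nabla f_i(x_i)\|^2\le\sigma^2+\frac Mn\sum_{i=1}^n\|\nabla f_i(x_i)\|^2.
\end{equation*}
\end{assumption}

\begin{assumption}\label{as:hete}
There are $\zeta,P\ge0$ such that, for all $x\in\R^d$,
\begin{equation*}
    \frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2+P\|\nabla f(x)\|^2.
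\end{equation*}
\end{assumption}

\begin{assumption}\label{as:lb}
There is $f^*\in\R$ with $f\ge f^*$.
\end{assumption}

The proof in \cite{zhou2026} also uses three conventions, which we adopt and make explicit.
\begin{enumerate}
    \item[(i)] The objective $f$ is the average of the $f_i$, as in \eqref{eq:DO}. (Equation (1) of \cite{zhou2026} displays their sum.)
    \item[(ii)] All agents start from the same point, and $f^0=f(\bar x^0)$.
    \item[(iii)] The constant $p\in(0,1]$ satisfies $\|W-J\|_{\mathrm{op}}^2\le1-p$, where $J=\1\1^\top/n$. For symmetric $W$ this allows the value $p=1-\lambda_2^2$ of \cite{zhou2026}, where $\lambda_2$ is the eigenvalue of second largest modulus. (If that value is $0$, the original theorem admits no positive step size.)
\end{enumerate}
Appendix \ref{sec:conventions} shows that the original statement is false if any one of these is dropped.

\begin{table}[t]
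\centering
\caption{Notation used in the analysis.}
\label{tab:notation}
\small
\begin{tabular}{llll}
\toprule
\textbf{Notation} & \textbf{Description} & \textbf{Notation} & \textbf{Description}\\
\midrule
$X_t,\ G_t$ & Models and stochastic gradients & $\bar x^t$ & Average model\\
$Z_t$ & Models with pending messages applied & $s_t$ & Steps left in the round\\
$\|Y\|^2$ & Mean squared norm of the rows of $Y$ & $K$ & $2\tau/p$\\
$\hat Y$ & $Y$ with its mean row subtracted & $Q$ & $384L^2\tau(2\tau+M)/p^2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Convergence of OLDSGD}
Table \ref{tab:notation} lists our notation. For $Y\in\R^{n\times d}$ with rows $y_i$, write $\|Y\|^2=\frac1n\sum_i\|y_i\|^2$ and $\hat Y=(I-J)Y$. The consensus error is then $\|\hat X_t\|^2$. With $K=2\tau/p$, define
\begin{equation}
\label{eq:potential}
    \phi_t\triangleq s_t\|\hat X_t\|^2+(s_t+K)\|\hat Z_t\|^2,
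    \qquad
    \Psi_t\triangleq f(\bar x^t)-f^*+2\alpha L^2\phi_t.
\end{equation}
Each step lowers both weights in $\phi_t$ by one, which produces a negative multiple of the consensus error even when no agent communicates. At the end of a round, the contraction by $W$ pays for resetting the two counters, because $pK=2\tau$. We show that, at every iteration,
\begin{equation}
\label{eq:key}
    \E_t\Psi_{t+1}\le\Psi_t-\frac\alpha8\|\nabla f(\bar x^t)\|^2+\frac\alpha8R,
\end{equation}
where $\E_t$ conditions on the samples drawn before iteration $t$, and $R$ is the constant in \eqref{eq:main} below. Summing \eqref{eq:key} gives the theorem. Its second part is Theorem 3.6 of \cite{zhou2026}. Step size bounds with $M=0$ in the denominator are read as $+\infty$.

\begin{theorem}
\label{th:main}
Let Assumptions \ref{as:W}--\ref{as:lb} and conventions (i)--(iii) hold, and let $Q=384L^2\tau(2\tau+M)/p^2$. If
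\begin{equation}
\label{eq:step}
    \alpha\le\min\Big\{\frac{n}{4LM(P+1)},\ \frac{1}{\sqrt{Q(P+1)}}\Big\},
\end{equation}
then for every $T\ge1$ the iterates \eqref{eq:OLDSGD} satisfy
\begin{equation}
\label{eq:main}
    \frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar x^t)\|^2\le\frac{8(f^0-f^*)}{\alpha T}
    +\underbrace{\frac{8\alpha L}{n}\Big(\frac{\sigma^2}{2}+M\zeta^2\Big)+\alpha^2\Big(\frac{64L^2\tau\sigma^2}{p}+Q\zeta^2\Big)}_{R}.
\end{equation}
In particular, let $C=12(2\tau+M)n(P+1)/p$ and $D=6((2\tau+M)n\zeta^2+n\sigma^2)/p$. If
\begin{equation}
\label{eq:stepZP}
    \alpha\le\min\Big\{\frac1L,\ \frac{n}{4LM(P+1)},\ \frac{n}{LM},\ \frac{p}{16L\sqrt{3\tau(2\tau+M)}},\ \frac{1}{32L}\sqrt{\frac{pn}{2C\tau}}\Big\},
\end{equation}
then
\begin{equation}
\label{eq:ZP}
    \frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar x^t)\|^2\le\frac{8(f^0-f^*)}{\alpha T}
    +\frac{8\alpha L}{n}\Big(\frac{\sigma^2}{2}+M\zeta^2\Big)+\frac{1024L^2}{n}\frac{D\tau}{p}\alpha^2.
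\end{equation}
\end{theorem}

\begin{corollary}
\label{co:rate}
In the same setting, if $T\ge\max\{16L^2M^2(P+1)^2/n,\ nQ(P+1)\}$ and $\alpha=\sqrt{n/T}$, then
\begin{equation*}
    \frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar x^t)\|^2\le
    \frac{8(f^0-f^*)+4L\sigma^2+8LM\zeta^2}{\sqrt{nT}}+\frac nT\Big(\frac{64L^2\tau\sigma^2}{p}+Q\zeta^2\Big).
\end{equation*}
\end{corollary}

\begin{remark}
The higher-order noise term scales as $\tau\sigma^2/p$ in \eqref{eq:main} and as $\tau\sigma^2/p^2$ in \eqref{eq:ZP}. The former is the dependence obtained in \cite{koloskova2020} for Local DSGD, which does not overlap communication with computation.
\end{remark}

\section{Conclusion}
Once the pending messages and the time left in the round are part of the state, OLDSGD can be analyzed one iteration at a time, like SGD. The network and the staleness then enter the consensus estimate only through the inequality $\tau+(\tau+K)(1-p)\le K$. This yields the theorem of Zhou and Pu, in a sharper form, without a multi-step estimate. The complete proof is in Appendix \ref{sec:proof}.

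\appendix

\section{Theoretical Convergence of OLDSGD}
\label{sec:proof}

\subsection{Notation}
Let $H_t=\E_tG_t$, the matrix with rows $\nabla f_i(x_i^t)$, and put
\begin{equation*}
    a_t=\|\nabla f(\bar x^t)\|^2,\qquad
    e_t=L^2\|\hat X_t\|^2,\qquad
    h_t=\|H_t\|^2,\qquad
    v_t=\E_t\|G_t-H_t\|^2.
\end{equation*}
Centering is an orthogonal projection, so $\|\hat Y\|\le\|Y\|$. Also $\widehat{WY}=(W-J)\hat Y$ because $JW=WJ=J$, so $\|\widehat{WY}\|^2\le(1-p)\|\hat Y\|^2$.

\subsection{Convergence analysis}
We estimate the two parts of $\Psi_t$ in turn, starting with the objective.

\begin{lemma}[Descent lemma]
\label{le:descent}
If $\alpha L\le1$, then
\begin{equation*}
    \E_tf(\bar x^{t+1})\le f(\bar x^t)-\frac\alpha2a_t+\frac\alpha2e_t+\frac{\alpha^2L}{2n}v_t.
\end{equation*}
\end{lemma}

\begin{proof}
Let $m=\E_t\bar g^t=\frac1n\sum_i\nabla f_i(x_i^t)$. The agents sample independently, so $\E_t\|\bar g^t\|^2=\|m\|^2+v_t/n$. By \eqref{eq:ave}, the smoothness of $f$ and $\alpha L\le1$,
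\begin{align*}
    \E_tf(\bar x^{t+1})-f(\bar x^t)
    &\le-\alpha\langle\nabla f(\bar x^t),m\rangle+\frac\alpha2\|m\|^2+\frac{\alpha^2L}{2n}v_t\\
    &=-\frac\alpha2a_t+\frac\alpha2\|m-\nabla f(\bar x^t)\|^2+\frac{\alpha^2L}{2n}v_t.
\end{align*}
Finally, $\|m-\nabla f(\bar x^t)\|^2\le\frac1n\sum_i\|\nabla f_i(x_i^t)-\nabla f_i(\bar x^t)\|^2\le e_t$.
\end{proof}

The next lemma takes the place of the three consensus lemmas of \cite{zhou2026} and of the lemma they cite from \cite{koloskova2020}. It holds for every step size.

\begin{lemma}[Consensus error]
\label{le:countdown}
For every $t\ge0$,
\begin{equation*}
    \E_t\phi_{t+1}\le\phi_t-\tfrac12\|\hat X_t\|^2+2\alpha^2K(3Kh_t+v_t).
\end{equation*}
\end{lemma}

\begin{proof}
In both cases of \eqref{eq:onestep},
\begin{equation}
\label{eq:tick}
    \phi_{t+1}\le(s_t-1)\|\hat X_t-\alpha\hat G_t\|^2+(s_t-1+K)\|\hat Z_t-\alpha\hat G_t\|^2.
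\end{equation}
Indeed, for $s_t>1$ this is an equality. For $s_t=1$ we have $\phi_{t+1}\le[\tau+(\tau+K)(1-p)]\,\|\hat Z_t-\alpha\hat G_t\|^2$, and the bracket is at most $2\tau+K-pK=K$.

For $Y\in\{\hat X_t,\hat Z_t\}$ and $c\ge0$, expanding the square and using $2xy\le\frac12x^2+2y^2$ gives
\begin{align*}
    c\,\E_t\|Y-\alpha\hat G_t\|^2
    &\le c\|Y\|^2+2c\alpha\|Y\|\sqrt{h_t}+c\alpha^2(h_t+v_t)\\
    &\le(c+\tfrac12)\|Y\|^2+c\alpha^2\big((2c+1)h_t+v_t\big).
\end{align*}
Apply this to the two terms of \eqref{eq:tick}. The terms $(c+\frac12)\|Y\|^2$ add up to $\phi_t-\frac12\|\hat X_t\|^2-\frac12\|\hat Z_t\|^2$. Since $s_t\le\tau\le K/2$, each of the two weights $c$ satisfies $2c+1\le3K$, and their sum is at most $2K$.
\end{proof}

Adding the two lemmas proves the theorem.

\begin{proof}[Proof of Theorem \ref{th:main}]
Assumption \ref{as:var} says that $v_t\le\sigma^2+Mh_t$. By Assumption \ref{as:hete},
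\begin{equation*}
    \frac1n\sum_i\|\nabla f_i(\bar x^t)\|^2=a_t+\frac1n\sum_i\|\nabla f_i(\bar x^t)-\nabla f(\bar x^t)\|^2\le\zeta^2+(P+1)a_t,
\end{equation*}
so Assumption \ref{as:smooth} gives
\begin{equation}
\label{eq:h}
    h_t\le2e_t+\frac2n\sum_i\|\nabla f_i(\bar x^t)\|^2\le2\zeta^2+2(P+1)(a_t+e_t).
\end{equation}
Let $\gamma=\alpha LM/n+\alpha^2Q/8$. Condition \eqref{eq:step} implies $(P+1)\gamma\le\frac14+\frac18=\frac38$, and also $\alpha L\le1$ because $Q\ge L^2$. Moreover $8L^2K(3K+M)\le Q/8$, because $3K+M\le3(2\tau+M)/p$. Now add $2\alpha L^2$ times Lemma \ref{le:countdown} to Lemma \ref{le:descent}, and substitute first the bound on $v_t$ and then \eqref{eq:h}:
\begin{align*}
    \frac2\alpha\big(\E_t\Psi_{t+1}-\Psi_t\big)
    &\le-(a_t+e_t)+\frac{\alpha L}{n}v_t+8\alpha^2L^2K(3Kh_t+v_t)\\
    &\le-(a_t+e_t)+\Big(\frac{\alpha L}{n}+8\alpha^2L^2K\Big)\sigma^2+\gamma h_t\\
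    &\le-\frac14(a_t+e_t)+\Big(\frac{\alpha L}{n}+8\alpha^2L^2K\Big)\sigma^2+2\gamma\zeta^2
    =-\frac14(a_t+e_t)+\frac R4.
\end{align*}
This proves \eqref{eq:key}. Since $\Psi_t\ge0$, it also shows by induction that $\E\Psi_t$ is finite. Taking expectations and summing over $t<T$ gives $\frac1T\sum_{t<T}\E a_t\le8\Psi_0/(\alpha T)+R$. The agents start from a common point, so $\phi_0=0$ and $\Psi_0=f^0-f^*$. This is \eqref{eq:main}.

For the second part, substituting $C$ and $D$ gives
\begin{equation*}
    \frac{1}{32L}\sqrt{\frac{pn}{2C\tau}}=\frac{1}{8\sqrt{Q(P+1)}}
    \qquad\text{and}\qquad
    \frac{1024L^2}{n}\frac{D\tau}{p}=\frac{6144L^2\tau\sigma^2}{p^2}+16Q\zeta^2.
\end{equation*}
Hence \eqref{eq:stepZP} implies \eqref{eq:step}, and \eqref{eq:main} implies \eqref{eq:ZP}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:rate}]
For $\alpha=\sqrt{n/T}$, the condition on $T$ is exactly \eqref{eq:step}. Substitute this step size into \eqref{eq:main}.
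\end{proof}

\section{More on the Conventions}
\label{sec:conventions}
This appendix is not used in the proof. It shows that \eqref{eq:ZP} needs each convention of Section \ref{sec:assu}. All three examples have $d=\tau=1$ and exact gradients, so $\sigma=M=0$.

\paragraph{(i) Average objective.}
Take $f_i(x)=x^2/2$, $W=J$ and $x_i^0=1$, and suppose that $f=\sum_if_i$. The assumptions hold with $L=P=1$ and $\zeta=0$, and the range \eqref{eq:stepZP} does not depend on $n$. For $T=1$, \eqref{eq:ZP} reads $n^2\le4n/\alpha$, which fails for large $n$.

\paragraph{(ii) Common initial point.}
Take $n=2$, $W=J$, $f_1(x)=x^2$, $f_2=0$ and $(x_1^0,x_2^0)=(1,-1)$. The assumptions hold with $L=2$, $P=1$ and $\zeta=f^*=0$, so the right side of \eqref{eq:ZP} is zero. But $\nabla f(\bar x^1)=-\alpha$, so \eqref{eq:ZP} fails for $T=2$.

Our proof supplies the missing term. For arbitrary initial models, $s_0=\tau$ and $Z_0=WX_0$ give $\phi_0\le K\|\hat X_0\|^2$. Hence \eqref{eq:main} and \eqref{eq:ZP} hold with $32L^2\tau\|\hat X_0\|^2/(pT)$ added to their right sides.

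\paragraph{(iii) Spectral constant.}
For non-symmetric $W$, the eigenvalue $\lambda_2$ cannot replace $\|W-J\|_{\mathrm{op}}$. Let $\ell$ be odd and index the agents by $i\in\{\pm1\}^\ell$. Let $B$ be the doubly stochastic de Bruijn matrix, $(By)_{(i_1,\dots,i_\ell)}=\frac12\sum_{j=\pm1}y_{(i_2,\dots,i_\ell,j)}$, and let $W=(1-\frac1\ell)B+\frac1\ell J$. All entries of $W$ are positive, so Assumption \ref{as:W} holds. Since $B^\ell=J$, we have $\lambda_2=0$. Define
\begin{equation*}
    u_i=i_1+\dots+i_\ell,\qquad \mu=\frac1n\sum_i|u_i|,\qquad q_i=2+\operatorname{sign}u_i,\qquad y_i=\alpha\Big(u_i-\frac\mu2\Big),
\end{equation*}
and take $f_i(x)=q_ix^2/2+b_ix$ with $b_i=-((I-W)u)_i-q_iy_i$. The $q_i$ average to $2$ and the $b_i$ to $0$, so $f(x)=x^2$. As $((I-W)u)_i=i_1+(u_i-i_1)/\ell$, we have $|b_i|\le3$ for small $\alpha$. The assumptions then hold with $L=3$, $P=\frac12$ and $\zeta^2=18$.

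The iteration is $x\mapsto(W-\alpha\operatorname{diag}q)x-\alpha b$, and it fixes $y$. For small $\alpha$ its matrix is non-negative with row sums at most $1-\alpha$, so the iterates converge to $y$ from any start. As $T\to\infty$, the left side of \eqref{eq:ZP} therefore tends to $\alpha^2\mu^2$. With $p=1-\lambda_2^2=1$, the right side tends to an absolute constant times $\alpha^2$. Since $\mu\to\infty$ as $\ell\to\infty$, the inequality fails for large $\ell$.

\end{document}
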